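# Support Recovery of Converged Greedy Block Coordinate Descent under Total Perturbations: A Cube-Root Restricted Isometry Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy block coordinate descent (GBCD) solves an $\ell_{2,1}$-regularized least squares problem. We determine, up to absolute constants, how strong a signal must be in the worst case for the largest rows of the solution to identify its support, when both the measurements and the matrix are perturbed. The signal has at most $K$ nonzero rows, where $K\ge10$, and rank at most $r\le K$. The matrix has unit-norm columns and restricted isometry constant $\delta_{2K}\le\delta\le1/9$, and its perturbation level is $\eta\le1/9$. When strength is measured through ridge leverage scores, the threshold has order
$$1+\min\{(\delta^3r)^{1/2},\ (\delta^3r/(K\eta^2))^{1/4}\}.$$
It is attained by whitening the snapshots and using an explicit regularization parameter. A counterexample shows that no linear transformation of the snapshots and no parameter gives a better order. For $r=K$ and $\eta\le K^{-1/2}$, constant strength suffices if and only if $\delta=O(K^{-1/3})$. Earlier guarantees for GBCD, which ask that no wrong index is ever selected, need a restricted isometry constant of order $K^{-1/2}$.

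## 1. Introduction

Wei, Yuan, and Ling [1] introduced GBCD for direction of arrival estimation. The papers [2, 3] analyze it in the totally perturbed multiple measurement vectors model
$$\hat Y=(\hat A-E)X+N,\qquad \|E\|_2^{(K)}\le\eta,\qquad \|N\|_F\le\nu. \tag{1}$$
Here $\hat A\in\mathbb R^{m\times n}$ and $\hat Y\in\mathbb R^{m\times L}$ are known, and $X$ has at most $K$ nonzero rows, indexed by $\Gamma$. The symbol $\|E\|_2^{(K)}$ is the largest spectral norm of a $K$-column submatrix of $E$. The relative bounds of [3] correspond to $\eta=\varepsilon_A\|\hat A-E\|_2^{(K)}$ and $\nu=\varepsilon\|(\hat A-E)X\|_F$.

The restricted isometry property (RIP) is quantified by the restricted isometry constant (RIC) $\delta_k$. This is the least number such that
$$(1-\delta_k)\|h\|_2^2\le\|\hat Ah\|_2^2\le(1+\delta_k)\|h\|_2^2$$
for all $k$-sparse $h$. Li [3] studied when GBCD selects only indices in $\Gamma$. The conditions there are $\delta_{K+1}<(\sqrt{4K+1}-1)/(2K)$ and a lower bound on the nonzero rows that exceeds $\sqrt K$ times the total noise. The same paper gives a matrix with RIC near $1/\sqrt{K+1}$ for which the first selection is wrong. The bound $1/\sqrt{K+1}$, which is sharp for orthogonal matching pursuit [4], was obtained for GBCD in [5].

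However, GBCD can shrink a row that it has wrongly selected. One may therefore run it to convergence and keep the largest rows. One may also transform the snapshots first, as rank-aware and subspace methods do [6, 7]. A wrong first selection does not rule out either possibility. We ask how far the conditions of [3] can be relaxed when both are allowed.

We measure signal strength by
$$\tau(X)=\min_{i\in\Gamma}\big(x^iQ^\dagger (x^i)'\big)^{1/2},\qquad Q=\eta^2X'X+\nu^2I, \tag{2}$$
where $x^i$ is the $i$th row of $X$. Thus $\eta^2\tau(X)^2$ is the smallest ridge leverage score [8] of a nonzero row. On this scale, the support becomes identifiable at a constant value of $\tau(X)$ (Remark 4). For signals of rank at most $r$, put
$$\gamma=\sqrt{\delta^3r/K},\qquad \Phi=\min\big\{\gamma\sqrt K,\ \sqrt{\gamma/\eta}\big\}. \tag{3}$$
Assume that $\hat A$ has unit-norm columns, $\delta_{2K}\le\delta\le1/9$, and $0<\eta\le1/9$. We prove two results.

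* If $\tau(X)\ge10+23\Phi$, then GBCD on whitened data, with an explicit regularization parameter, eventually has its $|\Gamma|$ largest rows exactly on $\Gamma$ (Theorem 7).
* For $K\ge10$, there is an instance with $\tau(X)\ge\Phi/300$ for which no limit point of GBCD has all its true rows strictly larger than its false rows. This holds for every linear transformation of the snapshots and every regularization parameter (Theorem 9).

Existing error bounds for $\ell_{2,1}$ methods do not give this threshold. Frobenius-norm stability under the RIP [9, 10], applied after whitening, requires $\tau(X)$ of order $\sqrt r$. The row-wise bounds of [11] assume coherence of order $1/K$. The results of [12] assume random noise and an irrepresentability condition. Our proof uses a small regularization parameter, which lets many false rows become active, and controls these rows in one snapshot direction at a time. Our counterexample builds on the fact that outliers can move a geometric median by an amount growing like the square root of the dimension [13, Proposition 2.1].

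We use the following notation. A prime denotes transposition and $\dagger$ the pseudoinverse. The $i$th column of $A$ is $a_i$, and $X^S$ is the submatrix of rows indexed by $S$. We write $\|X\|_2$ for the spectral norm, $\|X\|_{2,1}=\sum_i\|x^i\|_2$, and $y_+=\max\{y,0\}$. The vectors $e_i$ are the standard basis vectors. Inner products of matrices are Frobenius inner products.

## 2. Problem Formulation

Fix integers $1\le r\le K$ and numbers $\delta,\eta\in(0,1/9]$ and $\nu\ge0$. An instance of (1), with any $m$, $L$, and $n\ge2K$, is *admissible* if

* $\hat A$ has unit-norm columns and $\delta_{2K}\le\delta$;
* $X\ne0$ has at most $K$ nonzero rows and rank at most $r$.

Given $\lambda>0$ and a matrix $M$ with $L$ rows, set $A=\hat A$ and $Y=\hat YM$, and consider
$$\min_Z F(Z),\qquad F(Z)=\tfrac12\|Y-AZ\|_F^2+\lambda\|Z\|_{2,1}. \tag{4}$$
The papers [1–3] use $M=I$. We say that $Z$ *separates* $\Gamma$ if
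$$\min_{i\in\Gamma}\|z^i\|_2>\max_{j\notin\Gamma}\|z^j\|_2 .$$
This holds exactly when some threshold on the row norms returns $\Gamma$.

**Algorithm 1 (GBCD [1]).** Fix $0<\beta<2$, start from $Z=0$, and repeat the following steps.

1. For every $i$, compute $p^i=z^i+\beta a_i'(Y-AZ)$.
2. Form the candidate row $(1-\lambda\beta/\|p^i\|_2)_+\,p^i$, taken to be zero if $p^i=0$.
3. Replace one row of $Z$ by its candidate, choosing a row for which the change has the largest norm.

A matrix $Z$ minimizes (4) if and only if
$$A'(Y-AZ)=\lambda U, \tag{5}$$
where $\|u^j\|_2\le1$ for all $j$, and $u^j=z^j/\|z^j\|_2$ whenever $z^j\ne0$. For a minimizer, put $P=Z+\lambda U$. Then
$$\|z^j\|_2=(\|p^j\|_2-\lambda)_+,\qquad u^j=\frac{p^j}{\max\{\|p^j\|_2,\lambda\}}. \tag{6}$$

The next two lemmas are standard; compare [14] and [9], respectively.

**Lemma 1.** *Every limit point of GBCD minimizes (4). If every minimizer separates $\Gamma$, then so do all but finitely many iterates.*

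*Proof.* Suppose that a step changes a row by $d$, and let $g$ be the gradient of the quadratic term in that row. The quadratic term changes by $\langle g,d\rangle+\|d\|_2^2/2$. By the optimality condition for soft thresholding, the penalty changes by at most $-\langle g,d\rangle-\|d\|_2^2/\beta$. Hence $F$ decreases by at least $(1/\beta-1/2)\|d\|_2^2$.

The iterates are therefore bounded, and the largest candidate change tends to zero. A limit point is fixed by every row update, so it satisfies (5). The last assertion follows because the matrices that do not separate $\Gamma$ form a closed set. □

Write $\Delta=A'A-I$. If $G$ and $H$ each have at most $K$ nonzero rows, the RIP gives
$$|\langle G,\Delta H\rangle|\le\delta\|G\|_F\|H\|_F. \tag{7}$$

**Lemma 2.** *Decompose a matrix $H$ with $n$ rows as $H_0+H_1+\cdots$. Here $H_0$ keeps the rows in $\Gamma$, $H_1$ keeps the $K$ largest rows outside $\Gamma$, $H_2$ keeps the next $K$, and so on. Let $s=\|H^{\Gamma^c}\|_{2,1}/\sqrt K$. Then*
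$$\sum_{j\ge2}\|H_j\|_F\le s,\qquad \|H_0+H_1\|_F\le1.2\|AH\|_F+0.18s.$$

*Proof.* The first bound follows by summing $\|H_{j+1}\|_F\le\|H_j\|_{2,1}/\sqrt K$ over $j\ge1$. For $G=H_0+H_1$, inequality (7) gives
$$(1-\delta)\|G\|_F^2\le\langle AG,AH\rangle-\sum_{j\ge2}\langle AG,AH_j\rangle\le\|G\|_F\big(\sqrt{1+\delta}\,\|AH\|_F+\sqrt2\,\delta s\big).$$
Now use $\delta\le1/9$. □

The whitening matrix depends only on the data and the perturbation levels:
$$M_0=(\hat Q^\dagger)^{1/2},\qquad \hat Q=\eta^2\hat Y'\hat Y+\nu^2I. \tag{8}$$

**Lemma 3.** *For an admissible instance, let $W=-EX+N$. Then*
$$\|WM_0\|_2\le2,\quad \|WM_0\|_F\le3\sqrt r,\quad \|XM_0\|_2\le\frac4{3\eta},\quad \min_{i\in\Gamma}\|x^iM_0\|_2\ge\frac45\tau(X).$$

*Proof.* Write $\|v\|_Q=(v'Qv)^{1/2}$. Since $Xv$ is $K$-sparse,
$$\|Wv\|_2\le\eta\|Xv\|_2+\nu\|v\|_2\le\sqrt2\|v\|_Q.$$
The triangle inequality and the RIP yield
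$$\big|\|v\|_{\hat Q}-\|v\|_Q\big|\le\eta\big|\|\hat Yv\|_2-\|Xv\|_2\big|\le\big(1-\sqrt{1-\delta}+\sqrt2\eta\big)\|v\|_Q\le\tfrac14\|v\|_Q.$$
Thus $\|M_0v\|_Q\le\frac43\|v\|_2$. This proves the first and third bounds, and also $\nu\|M_0\|_2\le4/3$. Consequently,
$$\|WM_0\|_F\le\eta\|XM_0\|_F+\nu\|M_0\|_2\le\tfrac43(\sqrt r+1)\le3\sqrt r.$$
Finally, $Q$ and $\hat Q$ have the same kernel, and $\hat Q\preceq\frac{25}{16}Q$. Hence $\hat Q^\dagger\succeq\frac{16}{25}Q^\dagger$, which proves the last bound. □

*Remark 4.* Two elementary facts explain the normalization in (2).

First, suppose that $\tau(X)\le1$, with the minimum attained at $i$. Put $v=Q^\dagger(x^i)'$. Then $E=\eta^2\hat a_i(Xv)'$ and $N=-\nu^2\hat a_iv'$ obey the bounds in (1), and $-EX+N=-\hat a_ix^i$. The perturbations erase row $i$ from the data.

Second, suppose that two admissible instances share $\hat A$ and $\hat Y$, and that their signals $X$ and $\tilde X$ both have $\tau\ge6$. By Lemma 3,
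$$\|(X-\tilde X)M_0\|_2\le4/\sqrt{1-\delta}<4.8.$$
A row belonging to only one of the supports would have norm at least $4.8$ in this difference. So the supports agree.

## 3. RIP Based Recovery Condition

We first bound the row errors of (4). The Frobenius norm of the noise enters the bound only through $\delta\lambda$.

**Lemma 5.** *Let $A$ satisfy $\delta_{2K}\le\delta\le1/9$. Let $Y=AX+W$, where $X$ has support $\Gamma$ with $|\Gamma|\le K$, $\|W\|_2\le\sigma$, and $\|W\|_F\le\omega$. Set $\lambda=\omega\sqrt{\delta/K}>0$. Then every minimizer of (4) satisfies*
$$\|(P-X)^S\|_2\le2\sigma+3\delta\lambda\|U^\Gamma\|_2\qquad\text{whenever }|S|\le K. \tag{9}$$

*Proof.* Put $H=Z-X$. Equation (5) becomes
$$A'(W-AH)=\lambda U. \tag{10}$$

*Step 1: the total size of the false rows.* Let $\Lambda=\|Z^{\Gamma^c}\|_{2,1}$ and $y=\|AH\|_F$. Take the inner product of (10) with $H$ and apply Lemma 2:
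$$y^2+\lambda\Lambda\le\omega y+\lambda\sqrt K\|H^\Gamma\|_F\le\omega y+1.2\lambda\sqrt K\,y+0.18\lambda\Lambda.$$
Since $\lambda\sqrt K\le\omega/3$, we get $0.82\lambda\Lambda\le1.4\omega y-y^2\le0.49\omega^2$. Therefore
$$\Lambda\le0.6\,\omega^2/\lambda=0.6\,\lambda K/\delta. \tag{11}$$

*Step 2: the false rows in one direction.* Fix a unit vector $v$. Decompose the vector $h=Hv$ as $h_0+h_1+\cdots$ according to Lemma 2, and define
$$q=h-h_0,\quad a=\|h_0\|_2,\quad b=\sum_{j\ge1}\|h_j\|_2,\quad g=\|Aq\|_2,\quad s=\frac{\|q\|_1}{\sqrt K}.$$
For $j\notin\Gamma$ we have $q_j=z^jv$. The Cauchy–Schwarz inequality and (11) give
$$\lambda\langle q,Uv\rangle=\lambda\sum_{j\notin\Gamma,\ z^j\ne0}\frac{q_j^2}{\|z^j\|_2}\ge\frac{\lambda\|q\|_1^2}{\Lambda}\ge\frac{\delta s^2}{0.6}. \tag{12}$$
If $\Lambda=0$, then $q=0$ and the inequality between the two ends is trivial.

Multiply (10) by $v$ and take the inner product with $q$. By (7), $|\langle Aq,Ah_0\rangle|\le\delta ab$. Hence $g^2+\delta s^2/0.6\le\sigma g+\delta ab$, and so
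$$\frac{g^2}2+\frac{\delta s^2}{0.6}\le\frac{\sigma^2}2+\delta ab.$$
Lemma 2 applied to $q$ gives $b\le1.2g+1.18s$. By the Cauchy–Schwarz inequality and $\delta\le1/9$,
$$b^2\le\Big(2.88+\frac{0.84}\delta\Big)\Big(\frac{g^2}2+\frac{\delta s^2}{0.6}\Big)\le\frac{1.16}\delta\Big(\frac{\sigma^2}2+\delta ab\Big).$$
Solving this quadratic inequality yields
$$b\le0.77\,\sigma/\sqrt\delta+1.16a. \tag{13}$$

*Step 3: the row errors.* Equation (10) says that $P-X=A'W-\Delta H$. Apply (7) to each $h_j$ and use $\sqrt{1+\delta}\le1.06$. For $|S|\le K$, this gives
$$\|(P-X)^Sv\|_2\le1.06\sigma+\delta(a+b). \tag{14}$$
Let $\psi=\|U^\Gamma\|_2$. Taking $S=\Gamma$ and using $H=P-X-\lambda U$, we obtain
$$a\le1.06\sigma+\delta(a+b)+\lambda\psi.$$
Together with (13), this implies
$$\delta(a+b)\le0.26\sigma+2.16\delta a\le0.52\sigma+0.24\,\delta(a+b)+2.16\,\delta\lambda\psi.$$
Thus $\delta(a+b)\le0.7\sigma+3\delta\lambda\psi$. Substitute this into (14) and maximize over $v$. □

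We always have $\|U^\Gamma\|_2\le\sqrt K$. This norm measures how strongly the true rows are aligned, much as the sparsity-overlap function of [12] does. A continuity argument gives a second bound on it.

**Lemma 6.** *In the setting of Lemma 5, suppose that $X\ne0$ and $\lambda\le2\sigma$. Let $t_0=\min_{i\in\Gamma}\|x^i\|_2$. If*
$$t_0>4\sigma+6\delta\lambda\min\{\sqrt K,\ 3\|X\|_2/t_0\}, \tag{15}$$
*then every minimizer of (4) separates $\Gamma$.*

*Proof.* Put $\psi_*=(t_0-4\sigma)/(6\delta\lambda)$. It is enough to prove $\|U^\Gamma\|_2<\psi_*$. Indeed, (9) then gives $\|p^i\|_2>t_0/2>\lambda$ on $\Gamma$ and $\|p^j\|_2<t_0/2$ outside $\Gamma$. Separation follows from (6).

If $\sqrt K<\psi_*$, we are done. Otherwise, (15) gives $\kappa:=3\|X\|_2/t_0<\psi_*$.

For $\theta\ge1$, consider (4) with data $\theta AX+W$ and the same $\lambda$. Let $\psi(\theta)$ be the resulting value of $\|U^\Gamma\|_2$. We first check that $\psi$ is well defined and continuous. If $Z_1,Z_2$ are minimizers for data $Y_1,Y_2$, with residuals $R_1,R_2$, then monotonicity of the subdifferential gives
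$$\langle R_1-R_2,A(Z_1-Z_2)\rangle=\lambda\langle U_1-U_2,Z_1-Z_2\rangle\ge0.$$
Hence $\|R_1-R_2\|_F\le\|Y_1-Y_2\|_F$. So $U=A'R/\lambda$ is unique and depends continuously on the data.

Suppose that
$$2\sigma+3\delta\lambda\psi(\theta)\le\theta t_0/2. \tag{16}$$
Lemma 5, applied to $\theta X$, gives $\|(P-\theta X)^\Gamma\|_2\le\theta t_0/2$. In particular, $\|p^i\|_2\ge\theta t_0/2$ on $\Gamma$. By (6),
$$\psi(\theta)\le\frac{2\|P^\Gamma\|_2}{\theta t_0}\le\frac{2\|X\|_2}{t_0}+1\le\kappa.$$
Condition (16) holds whenever $\psi(\theta)\le\psi_*$, so $\psi$ takes no value in $(\kappa,\psi_*]$. It also holds for large $\theta$, because $\psi\le\sqrt K$. By continuity, $\psi(1)\le\kappa<\psi_*$. □

**Theorem 7.** *Consider an admissible instance with*
$$\tau(X)\ge10+23\Phi. \tag{17}$$
*Take $M=M_0$ and $\lambda=3\sqrt{\delta r/K}$. Then every minimizer of (4), and every sufficiently late iterate of GBCD, separates $\Gamma$.*

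*Proof.* Apply Lemma 6 to the signal $XM_0$ and the noise $(-EX+N)M_0$. By Lemma 3, we may take $\sigma=2$ and $\omega=3\sqrt r$. Then $\lambda\le1$, $\delta\lambda=3\gamma$, and $t_0\ge\frac45\tau(X)>8+18\Phi$. The right side of (15) is at most
$$8+\min\{18\gamma\sqrt K,\ 72\gamma/(\eta t_0)\}.$$
If $\Phi=\gamma\sqrt K$, the first term in the minimum equals $18\Phi$. Otherwise $\Phi^2=\gamma/\eta$, and the second term equals $72\Phi^2/t_0<4\Phi$. In both cases (15) holds. Lemma 1 gives the statement about GBCD. □

*Remark 8.* The row condition in [3] asks for $t_0>\sqrt K\varepsilon_0$ or more, where $\varepsilon_0$ bounds $\eta\|X\|_F+\nu$. This forces $\tau(X)>\sqrt K$, and it is combined with an RIC of order $K^{-1/2}$. For separation, Theorem 7 needs only
$$\tau(X)\ge33,\qquad \delta_{2K}\le\min\{1/9,\ r^{-1/3}\}.$$
A normalized random sign matrix satisfies $\delta_{2K}\le\delta$ with high probability once it has $O(\delta^{-2}K\log(en/K))$ rows [15, Chapter 9]. The resulting measurement count is $O(Kr^{2/3}\log(en/K))$, in place of $O(K^2\log(en/K))$.

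Lemma 6 also applies without whitening. With $\lambda=(\eta\|X\|_F+\nu)\sqrt{\delta/K}$, it gives the sufficient condition
$$t_0>4(\eta\|X\|_2+\nu)+6\delta^{3/2}(\eta\|X\|_F+\nu).$$

## 4. The Counterexample

We now show that the order of $\Phi$ in (17) cannot be reduced, even if $M$ and $\lambda$ are chosen with knowledge of $X$. The matrix below has a one-dimensional kernel. A group of identical true rows pushes the solution along this kernel. Noise spread over many snapshot directions weakens the resistance of the false rows, and one false row receives a large part of the displacement.

**Theorem 9.** *Let $K\ge10$, $1\le r\le K$, $\delta,\eta\in(0,1/9]$, and $\nu\ge0$. There is an admissible instance with $N=0$ and*
$$\tau(X)\ge\Phi/300$$
*such that, for every $M$ and every $\lambda>0$, no minimizer of (4) separates $\Gamma$. In particular, no limit point of GBCD separates $\Gamma$.*

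*Proof.* Set
$$\alpha=\frac\delta4,\qquad L=\Big\lceil\frac r4\Big\rceil,\qquad k=\Big\lfloor\min\Big\{\frac K2,\frac1{\gamma\eta}\Big\}\Big\rfloor,\qquad t=\frac{\gamma\eta\sqrt k}{100}.$$
Since $\gamma\eta\le1/243$, we have $k\ge5$ and $k\ge\frac13\min\{K,1/(\gamma\eta)\}$. Consequently,
$$\gamma\sqrt k\ge\Phi/\sqrt3,\qquad t\le k^{-1/2}. \tag{18}$$

*The matrix.* Take disjoint index sets $\{0\}$, $\mathcal I$, and $\mathcal J$. Let $|\mathcal I|=k$, and let $|\mathcal J|$ be the least multiple of $2L$ that is at least $8K/\delta$. Then $|\mathcal J|\le9K/\delta$. On the union of these sets, define a unit vector $\zeta$ with positive entries by
$$\zeta_0^2=\alpha,\qquad \zeta_i^2=\frac\alpha k\ \ (i\in\mathcal I),\qquad \zeta_j^2=\frac{1-2\alpha}{|\mathcal J|}\ \ (j\in\mathcal J).$$
Put $d_j=(1-\zeta_j^2)^{-1/2}$ for every index. Since $\zeta_j^2\le\alpha\le1/36$, we have $0.98\le1/d_j\le1$. Let
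$$D=\operatorname{diag}(d_j),\qquad \Pi=I-\zeta\zeta',\qquad B=\Pi D,\qquad \hat A=\begin{pmatrix}B&0\\0&I_{2L-1}\end{pmatrix}.$$
With $g=D\zeta$, we have
$$B'B-I=\operatorname{diag}(g_j^2)-gg'.$$
The diagonal vanishes, so the columns of $\hat A$ have unit norm. On a set $S$ of at most $2K$ indices, this matrix is a difference of two positive semidefinite matrices. Each has norm at most
$$\sum_{j\in S}g_j^2\le\frac{2\alpha+2K/|\mathcal J|}{1-\alpha}\le\frac{3\alpha}{1-\alpha}\le\delta.$$
Hence $\delta_{2K}\le\delta$.

*The signal.* Define $X_0$, with $L$ columns, as follows.

* The $k$ rows in $\mathcal I$ all equal $e_1'/\sqrt k$.
* The rows in $\{0\}\cup\mathcal J$ vanish.
* The rows in the identity block are $e_2',\dots,e_L'$ and $te_1',\dots,te_L'$.

The number of nonzero rows is $k+2L-1\le K+\frac12$, hence at most $K$. Also, $X_0'X_0=(1+t^2)I$, so the rank is $L\le r$. Let $X=\xi X_0$ with $\xi=\max\{1,\nu/\eta\}$. By (18),
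$$\tau(X)=\frac{\xi t}{\sqrt{\eta^2\xi^2(1+t^2)+\nu^2}}\ge\frac t{\sqrt3\,\eta}\ge\frac\Phi{300}.$$

*The perturbation.* Let $W$ vanish outside the rows in $\mathcal J$. On $\mathcal J$, let its rows run through the $2L$ vectors
$$\pm\eta\sqrt{L/|\mathcal J|}\;e_l',\qquad 1\le l\le L,$$
each occurring equally often. Then $W'W=\eta^2I$. Set $E=-WX_0^\dagger$ and $N=0$. We have $\|E\|_2\le\eta$, so the instance is admissible, and
$$\hat Y=\xi(\hat AX_0+W).$$
The factor $\xi$ can be absorbed into $M$. We therefore take $\xi=1$ from now on.

*The optimality conditions.* Suppose that a minimizer $Z$ separates $\Gamma$ for some $M$ and $\lambda$. Let $\mu=\min_l\|e_l'M\|_2$. Problem (4) splits over the two blocks of $\hat A$. In the identity block it is solved by soft thresholding, so some true row of $Z$ has norm
$$(t\mu-\lambda)_+. \tag{19}$$
Separation forces $\mu>0$.

For the rest of the proof, restrict all matrices to the first block. Since $\zeta'W=0$, the residual is
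$$R=\Pi(DX_0M+WM-DZ)=DX_0M+WM-DZ-\zeta c$$
for some row vector $c$. Condition (5) reads $DR=\lambda U$. As $\zeta'R=0$, we obtain the balance equation
$$\sum_j\frac{\zeta_j}{d_j}u^j=0. \tag{20}$$
Define $f^j=d_jx_0^jM+w^jM-\zeta_jc$. Then $f^j=d_jz^j+(\lambda/d_j)u^j$, and therefore
$$u^j=\frac{f^j}{\max\{\|f^j\|_2,\lambda/d_j\}},\qquad \|z^j\|_2=\Big(\frac{\|f^j\|_2}{d_j}-\frac\lambda{d_j^2}\Big)_+. \tag{21}$$

*The three parts of (20).* The vectors $f^i$, $i\in\mathcal I$, coincide. Separation makes the corresponding rows $z^i$ nonzero. So the $u^i$ are all the same unit vector, and $\mathcal I$ contributes a vector of norm at least $0.98\sqrt{\alpha k}$. The index $0$ contributes a vector of norm at most $\sqrt\alpha$.

On $\mathcal J$, the numbers $d_j$ and $\zeta_j$ have common values $d_*$ and $\zeta_*$. Write $m_x=\max\{\|x\|_2,\lambda/d_*\}$ and $\varphi(x)=x/m_x$. For $x\ne0$,
$$\|\varphi(x)-\varphi(y)\|_2\le\frac{\|x-y\|_2}{m_x}+\frac{\|y\|_2\,|m_y-m_x|}{m_xm_y}\le\frac{2\|x-y\|_2}{\|x\|_2}.$$
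Since $\varphi$ is odd, $\sum_{j\in\mathcal J}\varphi(w^jM)=0$. Moreover,
$$\|w^jM\|_2\ge\rho:=\eta\mu\sqrt{L/|\mathcal J|}\ge\frac{\eta\mu}6\sqrt{\frac{\delta r}K}\qquad(j\in\mathcal J).$$
Hence the contribution of $\mathcal J$ has norm
$$\frac{\zeta_*}{d_*}\Big\|\sum_{j\in\mathcal J}\big(\varphi(w^jM-\zeta_*c)-\varphi(w^jM)\big)\Big\|_2\le\frac{2|\mathcal J|\zeta_*^2\|c\|_2}\rho\le\frac{2\|c\|_2}\rho.$$

*The contradiction.* Equation (20) now gives
$$0.98\sqrt{\alpha k}\le\sqrt\alpha+2\|c\|_2/\rho.$$
Since $k\ge5$, it follows that $\|c\|_2\ge\rho\sqrt{\alpha k}/4$. As $f^0=-\sqrt\alpha\,c$,
$$\frac{\|f^0\|_2}{d_0}\ge\frac{0.98\,\alpha\rho\sqrt k}4\ge\frac{0.98}{96}\gamma\eta\mu\sqrt k\ge t\mu.$$
By (21), the false row $z^0$ has norm at least $(t\mu-\lambda)_+$. This is the norm (19) of a true row, which contradicts separation. The assertion about GBCD follows from Lemma 1. □

*Remark 10.* The example in [3] concerns only the first selection, and its columns do not have unit norm. Theorem 9 respects the normalization and concerns the limit of the algorithm.

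When $\Phi\ge3$, the same instance also fails in the sense of [3]. While the first block of $Z$ is zero, the correlation of the residual with column $i\in\mathcal I$ has norm
$$d_i^2(1-\alpha)\|x_0^iM\|_2\le\|x_0^iM\|_2.$$
Its correlation with column $0$ has norm at least $\alpha\sqrt k\,\|x_0^iM\|_2$. Since $\delta\ge3\gamma$, inequality (18) gives $\alpha\sqrt k\ge\sqrt3\,\Phi/4>1$. So no row in $\mathcal I$ can become nonzero before a false row does.

Let $\tau_*$ be the supremum of $\tau(X)$ over admissible instances for which no choice of $M$ and $\lambda$ yields a separating minimizer.

**Corollary 11.** *Under the assumptions of Theorem 9,*
$$\frac{1+\Phi}{302}\le\tau_*\le23(1+\Phi).$$
*Along any family of such parameters, $\tau_*$ stays bounded if and only if*
$$\delta=O\Big(\big(\max\{1,K\eta^2\}/r\big)^{1/3}\Big).$$
*For $r=K$ and $\eta\le K^{-1/2}$, this condition is $\delta=O(K^{-1/3})$.*

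*Proof.* Theorem 7 gives the upper bound, and Theorem 9 gives $\tau_*\ge\Phi/300$.

Next take $\hat A=I_{2K}$, $L=1$, $X=\xi(e_1+\eta e_2)$, $E=\eta e_2e_1'$, and $N=0$, with $\xi=\max\{1,\nu/\eta\}$. Then $\tau(X)\ge1/\sqrt3$ and $\hat Y=\xi e_1$. The second row of every minimizer vanishes, so $\tau_*\ge1/\sqrt3$. The larger of the two lower bounds is at least $(1+\Phi)/302$.

Finally, by (3), $\Phi$ is bounded exactly when $\delta^3r/\max\{1,K\eta^2\}$ is bounded. □

## 5. Conclusion

For admissible instances with $K\ge10$, the worst-case strength needed to read the support from the largest rows of converged GBCD has order $1+\Phi$, when the snapshots and the regularization parameter are chosen optimally. A constant strength already determines the support, so the term $\Phi$ is a cost of the method. For unrestricted rank and $\eta\le K^{-1/2}$, this cost stays bounded up to an RIC of order $K^{-1/3}$ and no further.

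The absolute constants have not been optimized, and we give no bound on the number of iterations. The lower bound concerns one solution of (4) followed by a comparison of its row norms. It does not cover multistage decoders or the ranking of rows in an early iterate.
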